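# Proximal Methods for Nonconvex Bilinear Elliptic Control with Sparsity Cost: Global Rates Uniform in the $L^2$ Weight for Planar Domains or Nonnegative Controls

Claude

*Autonomous unpublished manuscript*

## Abstract

An inexact proximal method is presented that approximates global minimizers of coercive bilinear elliptic control problems on convex domains of dimension at most three. The problems have box constraints, an $L^1$ cost of weight $\beta>0$, and an $L^2$ cost of weight $\alpha\ge0$. No convexity or second-order condition is imposed on the cost. The method branches on a fixed, sufficiently large number $N$ of modes. If the controls are nonnegative, or if the domain is planar and the data are bounded, then $\alpha=0$ is allowed and $N$ is uniform for bounded $\alpha$. After $k$ soft-thresholding steps, the error in the cost is $\mathcal O(k^{-2/(N+1)})$ for every target. For almost every target it is at most $Ck^{-2}e^{-\sqrt\alpha\,k/C}$, with a tail bound for $C$ that is uniform for bounded $\alpha$. For fixed $\alpha>0$, neither restriction is needed. The constants grow at least exponentially with $N$.

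## Keywords

Optimal Control, Bilinear Elliptic PDE, Sparsity, Proximal Method, Global Optimization

## 1. Introduction

Optimal control problems with an $L^1$ cost are of interest because their solutions vanish on parts of the domain; see, e.g., [1] [2]. If the control acts as a coefficient of the differential equation [3], these problems are both nonsmooth and nonconvex. We consider the following model

$$\min\ \frac12\|y-z\|_{L^2}^2+\frac\alpha2\|u\|_{L^2}^2+\beta\|u\|_{L^1}\quad\text{s.t.}\quad Ay+uy=f,\quad y\in H_0^1(\Omega),\quad u_a\le u\le u_b,\tag{1.1}$$

where $A$ is a second-order elliptic operator, $z$ is the target, $\beta>0$, and $\alpha\ge0$. We denote the control-to-state map by $S$, the reduced cost by $\hat J$, and its minimum by $\hat J^*$.

Schindele and Borzì [4] extended FISTA [5] to this setting. Their main result ([4], Theorem 5.8) is the estimate $\hat J(u_k)-\hat J^*=\mathcal O(1/k^2)$ for a fast inexact proximal (FIP) method. In the bilinear case, they assume

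$$\sup_{\|v\|\le1}\|S''(u)(v,v)\|\;\|S(u)-z\|<\alpha\quad\text{for all admissible }u.\tag{1.2}$$

This condition makes the problem convex. It requires $\alpha$ to be large relative to the data, and it never holds for $\alpha=0$.

For strongly convex problems, linear rates are available with inexact gradients [6], and an optimal method is known [7]. Without convexity, proximal iterations only approach stationarity, and linear rates require growth conditions [8]. For bilinear problems with $\alpha=0$, conditions on the switching function and on the second derivative are usually assumed [9]. Concerning global solution, the complete search of [10] branches on a number of modes that grows as the tolerance decreases, and lower bounds for bilinear problems are obtained by relaxation in [11] [12]. We are not aware of an algebraic rate for the global solution of (1.1) that holds at $\alpha=0$ or uniformly as $\alpha\to0$.

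Our aim is to remove (1.2) without losing control of the limit $\alpha\to0$. Suppose that $u_a=0$, or that $\Omega$ is planar and $f,z$ are bounded. We construct a method with a sufficiently large integer parameter $N$ such that

$$\hat J(u_k)-\hat J^*\le \frac{C}{k^2}\,e^{-\sqrt\alpha\,k/C}\tag{1.3}$$

for almost every target, in the sense of Section 4. Here $k$ counts all soft-thresholding steps. For $\alpha$ in a bounded interval $[0,\bar\alpha]$ and targets in a fixed ball, neither $N$ nor our tail bound for $C$ depends on $\alpha$. For every target in the ball, we obtain the rate $k^{-2/(N+1)}$. If $\alpha$ is bounded away from zero, the same results hold without the above restrictions, and (1.3) holds for every target satisfying (1.2). We do not improve the known rates for convex problems, which include the linear-control case of [4].

For fixed $\alpha>0$, the $L^2$ cost confines the nonconvexity to finitely many directions, but their number is not controlled as $\alpha\to0$. Our main step is a Gårding inequality in $H^{-1}$ at global minimizers whose constants do not depend on $\alpha$. It relies on the $L^1$ cost instead.

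Several ingredients are taken from earlier work. Branching on nonconvex directions goes back at least to [13], and the role of quadratic growth in limiting the number of boxes is known from [14]. The high-frequency concavity of bilinear problems is exploited in [15]. Our planar nondegeneracy theorem adapts the instability argument of [16] [17] for free boundaries; related regularity results for bilinear control are given in [18]. The genericity argument is a continuous version of the isolation technique of [19], and the link between growth and perturbations of the target is studied in [20].

Section 2 collects estimates for the state equation. Section 3 proves the Gårding inequality, and Section 4 derives quadratic growth for almost every target. The method is formulated in Section 5 and analysed in Section 6. Section 7 gives an example in which the FIP method fails, and Section 8 concludes.

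## 2. The Elliptic Model with Bilinear Control Mechanism

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded convex domain. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$. Let $f\in L^2(\Omega)$ and

$$Ay=-\sum_{i,j}\partial_j(a_{ij}\partial_iy)+a_0y,$$

with uniformly elliptic $a_{ij}\in C^1(\bar\Omega)$ and $a_0\in L^\infty(\Omega)$. For constants $u_a\le0\le u_b$ with $u_a<u_b$, we set

$$U_{ad}:=\{u\in L^2(\Omega):u_a\le u\le u_b\text{ a.e.}\},\qquad D:=(u_b-u_a)|\Omega|^{1/2}.$$

Let $a_u$ be the bilinear form of $A+u$. As in [4], we require coercivity: for some $\gamma>0$,

$$a_u(w,w)\ge\gamma\|\nabla w\|^2\quad\text{for all }u\in U_{ad},\ w\in H_0^1(\Omega).\tag{2.1}$$

**Assumption A.** *The numbers $\beta,\bar\alpha,R>0$ are fixed, the target belongs to a set $Z$, and one of the following cases holds.*

- *(a) $u_a=0$, $\ \alpha\in[0,\bar\alpha]$, and $Z=\{\|z\|\le R\}$.*
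- *(b) $n=2$, $\ f\in L^\infty(\Omega)$, $\ \alpha\in[0,\bar\alpha]$, and $Z=\{\|z\|_{L^\infty}\le R\}$.*
- *(c) $\alpha\in[\alpha_0,\bar\alpha]$ for a fixed $\alpha_0>0$, and $Z=\{\|z\|\le R\}$.*

This assumption is in force throughout. Unless stated otherwise, positive constants $c,C$ depend only on the fixed data. They do not depend on $\alpha$, on $z\in Z$, or on the controls.

The solutions $w\in H_0^1(\Omega)$ of $(A+u)w=g$, of $(A^*+u)w=g$, and of $-\Delta w=g$ satisfy

$$\|w\|_{H^2}\le C\|g\|;\tag{2.2}$$

see ([21], Theorem 3.2.1.2). The skew part of $(a_{ij})$ contributes only a first-order term. Since $n\le3$, the space $H^2$ is an algebra, and $H^2\subset W^{1,4}\subset C^{0,1/4}(\bar\Omega)$. Moreover,

$$\|\nabla(\chi\phi)\|\le C\|\chi\|_{W^{1,4}}\|\nabla\phi\|\quad\text{for }\chi\in W^{1,4}(\Omega),\ \phi\in H_0^1(\Omega).\tag{2.3}$$

Let $(\lambda_j,\phi_j)$ be the orthonormal Dirichlet eigenpairs of $-\Delta$ in increasing order, and let $P_N$ be the orthogonal projection onto $\operatorname{span}\{\phi_1,\dots,\phi_N\}$. We define $\|h\|_{-s}^2:=\sum_j\lambda_j^{-s}\langle h,\phi_j\rangle^2$ for $s=1,2$. For $\phi\in H_0^1$ and $\phi\in H^2\cap H_0^1$, respectively, we have

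$$|\langle h,\phi\rangle|\le\|h\|_{-1}\|\nabla\phi\|,\qquad|\langle h,\phi\rangle|\le\|h\|_{-2}\|\Delta\phi\|.$$

By (2.2) and duality, $\|h\|_{-2}\le C\|h\|_{L^1}$.

The state, the adjoint state, the switching function, and the tracking cost are

$$y_u:=(A+u)^{-1}f,\qquad p_u:=(A^*+u)^{-1}(z-y_u),\qquad\varphi_u:=y_up_u,\qquad F(u):=\tfrac12\|y_u-z\|^2.$$

For $\varepsilon\le1$, inexact solutions are functions $y_u^\varepsilon,p_u^\varepsilon\in H^2\cap H_0^1$ with

$$\|(A+u)y_u^\varepsilon-f\|\le\varepsilon,\qquad\|(A^*+u)p_u^\varepsilon+y_u^\varepsilon-z\|\le\varepsilon.$$

**Lemma 2.1.** *There is a constant $K$ such that, for $u,v\in U_{ad}$, $h=u-v$, and $w=y_u-y_v$, the following holds*

$$(A+u)w=-hy_v,\tag{2.4}$$

$$F(u)-F(v)-\langle\varphi_v,h\rangle=\tfrac12\|w\|^2+\langle p_vh,w\rangle,\tag{2.5}$$

$$\|y_u\|_{L^\infty}+\|p_u\|_{L^\infty}\le K,\qquad\|\nabla w\|\le K\|h\|_{-1},\qquad\|w\|+\|p_u-p_v\|\le K\|h\|_{-2}.\tag{2.6}$$

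*The modulus of (2.5) is at most $K\|h\|_{-1}^2$. Furthermore,*

$$\|y_u^\varepsilon p_u^\varepsilon-\varphi_u\|\le K\varepsilon,\qquad\big|\tfrac12\|y_u^\varepsilon-z\|^2-F(u)\big|\le K\varepsilon.\tag{2.7}$$

*Proof.* Subtracting the state equations gives (2.4) and also $(A+v)w=-h(y_v+w)$. Hence

$$\langle y_v-z,w\rangle=-\langle p_v,(A+v)w\rangle=\langle\varphi_v,h\rangle+\langle p_vh,w\rangle,$$

and (2.5) follows by expanding the square.

By (2.2), $y_u$ and $p_u$ are bounded in $H^2$. Testing (2.4) with $w$ and using (2.3) gives $\gamma\|\nabla w\|^2\le C\|h\|_{-1}\|\nabla w\|$. Likewise, $|\langle p_vh,w\rangle|\le C\|h\|_{-1}\|\nabla w\|$, which yields the bound on (2.5).

With $q=(A^*+u)^{-1}w$, we have $\|w\|^2=-\langle h,y_vq\rangle\le C\|h\|_{-2}\|w\|$. The same duality argument applies to $(A^*+u)(p_u-p_v)=-w-hp_v$. Finally, (2.2) bounds $y_u^\varepsilon-y_u$ and $p_u^\varepsilon-p_u$ in $H^2$ by $C\varepsilon$, which gives (2.7). $\square$

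## 3. Global Minimizers of the Problem with Sparsity Cost Functional

We write $\hat J=F+G$ with $G(u):=\frac\alpha2\|u\|^2+\beta\|u\|_{L^1}$. By (2.6), $F$ is weakly continuous on $U_{ad}$, so a global minimizer $\bar u$ exists. Let $\bar y,\bar p,\bar\varphi$ be the corresponding functions. In this section, $h:=u-\bar u$ and $w:=y_u-\bar y$.

By Lemma 2.1 and the convexity of $G$, the quantity

$$\Lambda(u):=\langle\bar\varphi,h\rangle+G(u)-G(\bar u)$$

is nonnegative on $U_{ad}$. Thus $\bar u(x)$ minimizes $t\mapsto\bar\varphi(x)t+\frac\alpha2t^2+\beta|t|$ over $[u_a,u_b]$ for almost every $x$. If $I(x)$ is the interval between $\bar u(x)$ and $u(x)$, it follows that

$$\Lambda(u)=\int_\Omega\int_{I(x)}|\bar\varphi(x)+\alpha t+\beta\operatorname{sign}t|\,dt\,dx\ \ge\ \frac\alpha2\|h\|^2.\tag{3.1}$$

From (2.5), we obtain

$$E(u):=\hat J(u)-\hat J^*=\Lambda(u)+\tfrac12\|w\|^2+\langle\bar ph,w\rangle.\tag{3.2}$$

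The next lemma shows that, at high frequencies, the last term is convex where $\bar\varphi\le-\beta/2$ and concave where $\bar\varphi\ge\beta/2$.

**Lemma 3.1.** *Let $\sigma:=\beta/(2K)$ and $\kappa:=\max\{|\bar\varphi|,\beta/2\}/\max\{\bar y^2,\sigma^2\}$. Then $\|\kappa\|_{W^{1,4}}\le C$. On $\{\pm\bar\varphi\ge\beta/2\}$, we have $|\bar y|\ge\sigma$ and $\kappa\bar y=\pm\bar p$. For all $u\in U_{ad}$,*

$$-\langle h\bar y,\kappa w\rangle\ge c\|\nabla w\|^2-C\|w\|^2.\tag{3.3}$$

*Proof.* The first claims follow from $\|\bar p\|_{L^\infty}\le K$ and the $H^2$ bounds. Also, $\kappa\ge c$. By (2.4), the left-hand side of (3.3) equals

$$a_u(w,\kappa w)\ge c\|\nabla w\|^2-C\|\nabla\kappa\|_{L^4}\|w\|_{L^4}\|\nabla w\|-C\|w\|^2.$$

The embedding $H_0^1\subset L^4$ is compact, so $\|w\|_{L^4}\le\delta\|\nabla w\|+C_\delta\|w\|$ for every $\delta>0$. Young's inequality completes the proof. $\square$

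Next, we consider case (b). Written in nondivergence form, the state and adjoint equations have right-hand sides bounded in $L^4$. Interior $W^{2,4}$ regularity ([22], Chapter 9) then bounds $y_u$, $p_u$, and $\varphi_u$ in $W^{2,4}_{loc}\subset C^{1,1/2}_{loc}$, uniformly in $u$ and $z$. In particular, their gradients are locally bounded. The equations and the product rule now give

$$\textstyle\sum_{i,j}a_{ij}\partial_i\partial_j\varphi_u\in L^\infty_{loc}(\Omega).\tag{3.4}$$

**Theorem 3.2.** *In case (b) with $u_a<0$ and $\alpha=0$, every global minimizer satisfies $\nabla\bar\varphi\ne0$ on $\{\bar\varphi=\beta\}$.*

*Proof.* Suppose that $\bar\varphi(x_0)=\beta$ and $\nabla\bar\varphi(x_0)=0$. Then $x_0\in\Omega$. In this proof, constants may depend on $\bar u$ and $x_0$. We use affine coordinates in which $x_0=0$ and the symmetric part of $(a_{ij}(x_0))$ is the identity. This changes areas and norms only by fixed factors. Let $B_r$ denote the disc of radius $r$ about $0$.

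*Step 1.* We show that, for all $\epsilon>0$ and all small $r$,

$$\big|\{x\in B_r:|\bar\varphi-\beta|\le\epsilon\}\big|\le\frac{C\epsilon}{\ln(1/r)}.\tag{3.5}$$

Choose $\rho$ with $\bar B_\rho\subset\Omega$ and $\bar\varphi\ge\beta/2$ on $B_\rho$. On this disc, $\bar u\le0$, the state $\bar y$ has one sign, and $|\bar y|\ge\sigma$.

Let $T$ be the set in (3.5). One of the sets $T\cap\{\bar u\le u_a/2\}$ and $T\cap\{\bar u>u_a/2\}$ has area at least $|T|/2$. On that set, let $h=|u_a|/2$ in the first case and $h=-|u_a|/2$ in the second. Put $h=0$ elsewhere. Then $u=\bar u+h\in U_{ad}$, and (3.1) gives $\Lambda(u)\le\epsilon\|h\|_{L^1}$.

On the support of $h$, we have $\bar p=\kappa\bar y$. Since $E(u)\ge0$, it follows from (3.2), (3.3), and $\|w\|\le C\|h\|_{L^1}$ that

$$c\|\nabla w\|^2\le\epsilon\|h\|_{L^1}+C\|h\|_{L^1}^2.$$

Let $\phi$ be the logarithmic cutoff that equals $1$ on $B_r$ and $0$ outside $B_\rho$, so that $\|\nabla\phi\|^2\le C/\ln(\rho/r)$. Testing (2.4) with $\phi$ gives

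$$\sigma\|h\|_{L^1}\le|\langle h\bar y,\phi\rangle|\le C\|\nabla w\|\,\|\nabla\phi\|.$$

Thus $\|\nabla w\|^2\ge c\ln(\rho/r)\|h\|_{L^1}^2$. For small $r$, we conclude that $\ln(1/r)\|h\|_{L^1}\le C\epsilon$, which proves (3.5).

*Step 2.* We show that $\bar\varphi-\beta$ has a zero on every small circle $\partial B_r$. By (3.4), $|\Delta\bar\varphi|\le C(1+|x||D^2\bar\varphi|)$ near $0$. Hence $\|\Delta\bar\varphi\|_{L^4(B_r)}\le Cr^{1/2}$.

Write $\bar\varphi-\beta=q_r+v_r$ on $B_r$, where $q_r$ is harmonic and $v_r=0$ on $\partial B_r$. The scaled $W^{2,4}$ estimate gives

$$\|v_r\|_{L^\infty}+r\|\nabla v_r\|_{L^\infty}\le Cr^{3/2}\|\Delta\bar\varphi\|_{L^4(B_r)}\le Cr^2.\tag{3.6}$$

If there is no zero on $\partial B_r$, then $q_r$ has one sign, and $|q_r(0)|\le Cr^2$. Harnack's inequality yields $|\bar\varphi-\beta|\le Cr^2$ on $B_{r/2}$. Then (3.5) gives $r^2\le Cr^2/\ln(1/r)$, which is false for small $r$.

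*Step 3.* We show that $|\nabla\bar\varphi(x)|\le C|x|\ln(1/|x|)$ near $0$. Fix a small $r$ and put $\rho_j=2^{-j}r$. By (3.6), the harmonic function $q_{\rho_{j+1}}-q_{\rho_j}$ is bounded by $C\rho_j^2$ on $B_{\rho_{j+1}}$. Its second derivatives are therefore bounded by $C$ on $B_{\rho_{j+2}}$. Summation gives $|D^2q_{\rho_j}|\le C(j+1)$ on $B_{\rho_{j+1}}$. For $\rho_{j+2}\le|x|\le\rho_{j+1}$, we obtain

$$|\nabla\bar\varphi(x)|=|\nabla\bar\varphi(x)-\nabla\bar\varphi(0)|\le C(j+1)|x|+2\|\nabla v_{\rho_j}\|_{L^\infty}\le C(j+1)|x|.$$

*Step 4.* Fix a small $r$, and let $\epsilon^{1/3}\le s\le r$. By Steps 2 and 3, the circle $\partial B_s$ contains an arc of length $c\epsilon/(s\ln(1/s))$ on which $|\bar\varphi-\beta|\le\epsilon$. The area in (3.5) is therefore at least

$$c\,\epsilon\int_{\epsilon^{1/3}}^r\frac{ds}{s\ln(1/s)}.$$

The integral diverges as $\epsilon\to0$, which contradicts (3.5). $\square$

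We can now show that $\Lambda$ controls the perturbation outside the convex region $\Omega_-:=\{\bar\varphi\le-\beta/2\}$.

**Lemma 3.3.** *There is a constant $C$ such that, for every global minimizer, every $u\in U_{ad}$, and every $\psi\in H_0^1(\Omega)$ that vanishes on $\Omega_-$,*

$$|\langle h,\psi\rangle|\le\Lambda(u)+C\|\psi\|\,\|\nabla\psi\|.\tag{3.7}$$

*Proof.* If $\alpha\ge\alpha_0>0$, then (3.1) gives $|\langle h,\psi\rangle|\le\Lambda(u)+\|\psi\|^2/(2\alpha_0)$. With the Poincaré inequality, this settles case (c).

In general, (3.1) implies

$$|\langle h,\psi\rangle|-\Lambda(u)\le\int_{u_a}^{u_b}\int_\Omega\big(|\psi|-|\bar\varphi+\alpha t+\beta\operatorname{sign}t|\big)_+\,dx\,dt.\tag{3.8}$$

We use the inequality $(s-b)_+\le s^2/(4b)$ for $b>0$. For $t>0$, we have $\bar\varphi+\alpha t+\beta\ge\beta/2$ outside $\Omega_-$, so the integrand is at most $\psi^2/(2\beta)$. This settles case (a). It remains to treat $t<0$ in case (b) for small $\alpha$.

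We claim that there is $\eta\in(0,\beta/2]$ such that, for all $z\in Z$, all $\alpha\le\eta$, and all global minimizers,

$$|\nabla\bar\varphi|\ge\eta\quad\text{on }\{|\bar\varphi-\beta|\le\eta\}.\tag{3.9}$$

Otherwise, there are $\alpha_j\to0$, targets $z_j\in Z$, minimizers $u_j$, and points $x_j$ with $\varphi_j(x_j)\to\beta$ and $\nabla\varphi_j(x_j)\to0$. Along a subsequence, $z_j\rightharpoonup z\in Z$, $u_j\rightharpoonup\bar u$, and $x_j\to x_0$. The states and adjoint states converge uniformly and in $C^1_{loc}$ to those of $(\bar u,z)$.

Each $u_j$ minimizes $\frac12\|y_u\|^2-\langle z_j,y_u\rangle+\frac{\alpha_j}2\|u\|^2+\beta\|u\|_{L^1}$. By weak lower semicontinuity, $\bar u$ is a global minimizer for the target $z$ and $\alpha=0$. Moreover, $\bar\varphi(x_0)=\beta$, so $x_0\in\Omega$ and $\nabla\bar\varphi(x_0)=0$. This contradicts Theorem 3.2 and proves (3.9).

Let $\alpha\le\min\{\eta,\eta/(2|u_a|)\}$; larger $\alpha$ is covered by the first paragraph. For $u_a\le t<0$, the level $b:=\beta+\alpha|t|$ satisfies $|b-\beta|\le\eta/2$.

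The functions $\bar\varphi$ are uniformly Hölder continuous and vanish on $\partial\Omega$, and their gradients are locally equicontinuous. Hence there is a fixed grid of squares with the following property. Each square that meets the set in (3.9) lies in $\Omega$, and on it $|\partial_i\bar\varphi|\ge\eta/2$ for one index $i$.

Consider a segment of such a square parallel to the $x_i$ axis. Let $m$ be the supremum of $|\psi|$ on the line containing it, with $\psi$ extended by zero. A change of variables gives

$$\int\big(|\psi|-|\bar\varphi-b|\big)_+dx_i\le\frac2\eta\int_{\mathbb R}(m-|s|)_+\,ds=\frac{2m^2}\eta\le\frac4\eta\int_{\mathbb R}|\psi|\,|\partial_i\psi|\,dx_i.$$

So each of these boundedly many squares contributes at most $(4/\eta)\|\psi\|\|\nabla\psi\|$ to the inner integral in (3.8). On the other squares, $|\bar\varphi-b|\ge\eta/2$, and the integrand is at most $\psi^2/(2\eta)$. This proves (3.7). $\square$

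The following Gårding inequality is the basis of our method.

**Theorem 3.4.** *Under Assumption A, there are $c_0,C_0>0$ and $N_0\in\mathbb N$, independent of $\alpha$ and $z\in Z$, such that for every global minimizer, every $u\in U_{ad}$, and every $N\ge N_0$,*

$$E(u)\ge c_0\|h\|_{-1}^2-C_0\|w\|^2,\tag{3.10}$$

$$\langle\varphi_u-\bar\varphi,h\rangle+\tfrac12\Lambda(u)+N\|P_Nh\|^2\ge\tfrac1N\|h\|_{-1}^2.\tag{3.11}$$

*Proof.* The function $\chi:=\bar p+\kappa\bar y$ is bounded in $W^{1,4}$ and vanishes on $\Omega_-$. We split

$$\langle\bar ph,w\rangle=-\langle h\bar y,\kappa w\rangle+\langle h,\chi w\rangle.$$

By (3.7) with $\psi=8\chi w$ and by (2.3), we have $|\langle h,\chi w\rangle|\le\frac18\Lambda(u)+C\|w\|\|\nabla w\|$. With (3.3), this yields

$$\langle\bar ph,w\rangle+\tfrac18\Lambda(u)\ge c\|\nabla w\|^2-C\|w\|^2.\tag{3.12}$$

Next, let $\omega:=\bar y/\max\{\bar y^2,\sigma^2\}$. This function is bounded in $W^{1,4}$, and $1-\omega\bar y$ vanishes on $\Omega_-$. Let $\phi\in H_0^1$ with $\|\nabla\phi\|\le1$, and let $s>0$. Using (2.4), and (3.7) with $\psi=s(1-\omega\bar y)\phi$, we find

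$$\langle h,\phi\rangle=-a_u(w,\omega\phi)+\langle h,(1-\omega\bar y)\phi\rangle\le C\|\nabla w\|+\Lambda(u)/s+Cs.$$

Optimizing over $s$ and $\phi$ gives $\|h\|_{-1}^2\le C(\|\nabla w\|^2+\Lambda(u))$. Together with (3.12), this proves

$$\langle\bar ph,w\rangle+\tfrac14\Lambda(u)\ge c_0\|h\|_{-1}^2-C_0\|w\|^2,\tag{3.13}$$

and (3.10) follows from (3.2).

Adding (2.5) for the pairs $(u,\bar u)$ and $(\bar u,u)$, we obtain

$$\langle\varphi_u-\bar\varphi,h\rangle=\|w\|^2+2\langle\bar ph,w\rangle+\langle(p_u-\bar p)h,w\rangle.$$

Since $|h|\le u_b-u_a$, (2.6) bounds the modulus of the last term by $C\|h\|_{-2}^2$. Hence (3.13) gives

$$\langle\varphi_u-\bar\varphi,h\rangle+\tfrac12\Lambda(u)\ge2c_0\|h\|_{-1}^2-C\|h\|_{-2}^2.$$

Finally, $\|h\|_{-2}^2\le\lambda_1^{-2}\|P_Nh\|^2+\lambda_{N+1}^{-1}\|h\|_{-1}^2$, which implies (3.11) for large $N$. $\square$

From now on, we enlarge $N_0$ so that $N_0\ge\max\{2,K\}$ and $\hat J\le N_0D^2$ on $U_{ad}$.

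## 4. Quadratic Growth for Almost Every Target

**Definition 4.1.** *The growth constant $\Gamma=\Gamma(z,\alpha)$ is the smallest number $\Gamma\ge1$ such that*

$$\|u-v\|_{-1}^2\le\Gamma\,\big(E(u)+E(v)\big)\quad\text{for all }u,v\in U_{ad}.$$

*If there is no such number, we set $\Gamma=\infty$.*

**Definition 4.2.** *A random target is a series $z=z_0+\sum_{j\ge1}\zeta_je_j$ that converges almost surely in $L^2(\Omega)$. Here the $e_j$ span a dense subspace of $L^2(\Omega)$, and the $\zeta_j$ are independent real random variables with bounded densities. A property holds for almost every target in $Z$ if, for every random target, the event that $z\in Z$ and the property fails has probability zero.*

This definition includes every nondegenerate Gaussian measure on $L^2(\Omega)$. It also includes arbitrarily small, uniformly bounded perturbations of a given target.

For $e\in L^2(\Omega)$, let $\Gamma_e(z)\in[0,\infty]$ be the smallest constant such that $\langle y_u-y_v,e\rangle^2\le\Gamma_e(z)(E(u)+E(v))$ on $U_{ad}$. Since $E(u)$ depends continuously on $z$, both $\Gamma$ and $\Gamma_e$ are lower semicontinuous in $z$, and hence measurable.

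**Lemma 4.1.** *For all $z,e\in L^2(\Omega)$, $\alpha\ge0$, and $t>0$,*

$$\big|\{s\in\mathbb R:\Gamma_e(z+se)>t\}\big|\le C\|e\|/t.$$

*Proof.* Up to a term independent of $u$, the cost for the target $z+se$ is $\hat J(u)-s\langle y_u,e\rangle$. The function

$$\Psi(s):=\max_{u\in U_{ad}}\{s\langle y_u,e\rangle-\hat J(u)\}$$

is convex, with Lipschitz constant at most $C\|e\|$. Thus $\mu:=\Psi''$ is a nonnegative measure of mass at most $C\|e\|$. By the Hardy–Littlewood inequality, its maximal function $\mathcal M(s):=\sup_{r>0}\mu([s-r,s+r])/(2r)$ exceeds $t$ only on a set of measure at most $C\|e\|/t$.

Let $E$ refer to the target $z+se$. For $r>0$, we insert $u$ in the maximum defining $\Psi(s+r)$ and $v$ in the one defining $\Psi(s-r)$. This gives

$$r\langle y_u-y_v,e\rangle-E(u)-E(v)\le\Psi(s+r)+\Psi(s-r)-2\Psi(s)\le2\mathcal M(s)r^2.$$

Optimizing over $r$ and exchanging $u$ and $v$, we obtain $\Gamma_e(z+se)\le8\mathcal M(s)$. $\square$

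**Theorem 4.2.** *Under Assumption A, for every random target there is a constant $C'$, independent of $\alpha$, such that*

$$\mathbb P\big(z\in Z,\ \Gamma(z,\alpha)>t\big)\le C'/t\quad\text{for all }t>0.\tag{4.1}$$

*Proof.* For every $\delta>0$, there is an integer $d$ such that

$$\|w\|^2\le\delta\|\nabla w\|^2+d\sum_{j\le d}\langle w,e_j\rangle^2\quad\text{for all }w\in H_0^1(\Omega).$$

Otherwise, a sequence with $\|w_d\|=1$ would be bounded in $H_0^1$ and satisfy $\langle w_d,e_j\rangle\to0$ for all $j$. This contradicts the compactness of $H_0^1\subset L^2$.

Choose $\delta=c_0/(2C_0K^2)$. For $z\in Z$, (3.10) and (2.6) yield

$$\frac{c_0}2\|u-\bar u\|_{-1}^2\le\Big(1+C_0d\sum_{j\le d}\Gamma_{e_j}(z)\Big)E(u).$$

By the triangle inequality, $\Gamma\le C(1+d\sum_{j\le d}\Gamma_{e_j})$. Conditioning on all coefficients except $\zeta_j$ and applying Lemma 4.1 gives $\mathbb P(\Gamma_{e_j}>t)\le C_j/t$, with $C_j$ independent of $\alpha$. A union bound proves (4.1). $\square$

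The targets considered in [4] are never exceptional.

**Lemma 4.3.** *If (1.2) holds, then $\Gamma<\infty$.*

*Proof.* Under (1.2), the second derivative of $F+\frac\alpha2\|\cdot\|^2$ is coercive on $L^2$ at each $u\in U_{ad}$ ([4], proof of Lemma 3.1). In particular, $\hat J$ is convex. At $\bar u$, this derivative in the direction $h=u-\bar u$ equals

$$\alpha\|h\|^2+\|w_0\|^2+2\langle\bar ph,w_0\rangle,\qquad w_0:=-(A+\bar u)^{-1}(h\bar y).$$

Since $(A+\bar u)(w-w_0)=-hw$ and $\|w\|_{L^\infty}\le C\|h\|$, we have $\|w-w_0\|\le C\|h\|^2$. Now (3.1) and (3.2) give $E(u)\ge c_z\|h\|^2-C\|h\|^3$, where $c_z>0$ depends on $z$ and $\alpha$. Convexity and the boundedness of $U_{ad}$ extend this local quadratic growth to all of $U_{ad}$. $\square$

## 5. A Branching Inexact Proximal Method

Fix $N\ge N_0$ and write $P=P_N$. We identify the range of $P$ with $\mathbb R^N$. The cubes of level $\ell$ are the closed dyadic subcubes of $[-D,D]^N$ with side $2^{1-\ell}D$. Their circumradius is $r_\ell:=\sqrt N\,D\,2^{-\ell}$, and we denote a cube by its center $\xi$.

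To each cube we attach the penalized cost

$$J_\xi(u):=\hat J(u)+\pi_\xi(u),\qquad\pi_\xi(u):=4N\|Pu-\xi\|^2.$$

This functional need not be convex. However, by Lemma 2.1, for each $v\in U_{ad}$ it has the convex majorant

$$M(u):=F(v)+\langle\varphi_v,u-v\rangle+N\|u-v\|_{-1}^2+\pi_\xi(u)+G(u),\tag{5.1}$$

with $M(v)=J_\xi(v)$. The smooth part $m:=M-G$ has the gradient

$$\nabla m(u)=\varphi_v+2N(-\Delta)^{-1}(u-v)+8N(Pu-\xi),$$

whose Lipschitz constant is at most $L:=2N/\lambda_1+8N$. We use the parameters

$$\nu_\ell:=\Big\lceil\sqrt{8L}\,\min\{2^\ell,\alpha^{-1/2}\}\Big\rceil,\qquad\varepsilon_\ell:=4^{-\ell}\min\Big\{1,D^2,\frac D{2NL}\Big\},\qquad\tau_\ell:=56N^3r_\ell^2,$$

where $\alpha^{-1/2}=\infty$ if $\alpha=0$.

The minimizer of $t\|u\|_{L^1}+\frac12\|u-v\|^2$ over $U_{ad}$ is the projected soft thresholding

$$\mathbb S_t(v):=\max\big\{u_a,\ \min\{u_b,\ \operatorname{sign}(v)(|v|-t)_+\}\big\}.$$

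Algorithm 1 applies the accelerated scheme of [23] [24] to (5.1). All its iterates are feasible.

---

**Algorithm 1** (Inexact descent step)

**Require:** $v\in U_{ad}$, $\xi$, $\ell$

**Initialize:** $g=y_v^{\varepsilon_\ell}p_v^{\varepsilon_\ell}$; $\ x_0=s_0=v$

**for** $i=0,\dots,\nu_\ell-1$ **do**

1. $\theta_i=\frac2{i+2}$, $\ c_i=\frac{2L}{i+1}$, $\ \tilde x_i=(1-\theta_i)x_i+\theta_is_i$
2. Find $q\in H^2\cap H_0^1$ with $\|\Delta q+\tilde x_i-v\|\le\varepsilon_\ell$
3. $g_i=g+2Nq+8N(P\tilde x_i-\xi)$
4. $s_{i+1}=\mathbb S_{\beta/(c_i+\alpha)}\big((c_is_i-g_i)/(c_i+\alpha)\big)$
5. $x_{i+1}=(1-\theta_i)x_i+\theta_is_{i+1}$

**end for**

**Return:** $v^+=x_{\nu_\ell}$

---

Algorithm 2 combines these steps with subdivision and pruning.

---

**Algorithm 2** (Branching inexact proximal (BIP) method)

**Require:** $N$, $u_0\in U_{ad}$, $TOL$

**Initialize:** $\ell=0$; $\ \mathcal L_0=\{(0,u_0)\}$; $\ u^{(0)}=u_0$

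**while** $3\tau_\ell>TOL$ **do**

1. $\ell=\ell+1$
2. For each $(\xi',v)\in\mathcal L_{\ell-1}$ and each of the $2^N$ children $\xi$ of $\xi'$, apply Algorithm 1 successively $24N^4$ times, starting from $v$. Call the result $u_\xi$.
3. For each of these cubes, compute $b_\xi=\frac12\|y_{u_\xi}^{\varepsilon_\ell}-z\|^2+G(u_\xi)+\pi_\xi(u_\xi)$.
4. Let $b=\min_\xi b_\xi$, and let $u^{(\ell)}$ be a control $u_\xi$ that attains this minimum.
5. $\mathcal L_\ell=\{(\xi,u_\xi):b_\xi\le b+3\tau_\ell\}$

**end while**

---

An *iteration* is one pass through the loop of Algorithm 1, and iterations are counted over all cubes. Each consists of one soft thresholding, one inexact Poisson solve, and one application of $P$. In total, there are at most three state or adjoint solves per iteration. With $TOL=0$, we denote by $u_k$ the output $u^{(\ell)}$ of the last level completed within $k$ iterations.

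## 6. Convergence Analysis of the Branching Method

In this section, constants may also depend on $N$. The first lemma is the standard estimate for the accelerated scheme. As in [25], gradient errors do not accumulate because $U_{ad}$ is bounded.

**Lemma 6.1.** *For every $u\in U_{ad}$, the output of Algorithm 1 satisfies*

$$M(v^+)\le M(u)+\frac{2L\|u-v\|^2}{\nu_\ell^2}+DL\varepsilon_\ell.$$

*Proof.* By (2.7) and $K\le N$, we have $\|g_i-\nabla m(\tilde x_i)\|\le L\varepsilon_\ell$. Let $l_i\le m$ be the linearization of $m$ at $\tilde x_i$. We have $x_{i+1}-\tilde x_i=\theta_i(s_{i+1}-s_i)$ and $c_i\ge\theta_iL$. Smoothness and convexity therefore give

$$M(x_{i+1})\le(1-\theta_i)M(x_i)+\theta_i\Big[l_i(s_{i+1})+G(s_{i+1})+\frac{c_i}2\|s_{i+1}-s_i\|^2\Big].$$

The point $s_{i+1}$ minimizes the $c_i$-strongly convex function $\langle g_i,\cdot\rangle+G+\frac{c_i}2\|\cdot-s_i\|^2$ over $U_{ad}$. Thus the bracket is at most

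$$M(u)+\frac{c_i}2\big(\|u-s_i\|^2-\|u-s_{i+1}\|^2\big)+DL\varepsilon_\ell.$$

With $d_i:=\frac{i(i+1)}2\,(M(x_i)-M(u))$, it follows that

$$d_{i+1}\le d_i+L\big(\|u-s_i\|^2-\|u-s_{i+1}\|^2\big)+(i+1)DL\varepsilon_\ell.$$

Summation over $i$ proves the claim. $\square$

Next, we use (3.11) in the way that star-convexity is used in [26]. Let $E_\xi:=J_\xi-\hat J^*\ge0$ and $\vartheta:=1/(2N^2)$.

**Lemma 6.2.** *If $\|P\bar u-\xi\|\le r_\ell$ for a global minimizer $\bar u$, then for every $v\in U_{ad}$,*

$$E_\xi(v^+)\le\big(1-\tfrac12\vartheta^2\big)E_\xi(v)+7N\vartheta r_\ell^2.\tag{6.1}$$

*Proof.* Let $h=v-\bar u$ and $\Sigma:=\Lambda(v)+N\|h\|_{-1}^2+\pi_\xi(v)$. By (3.2) and Lemma 2.1, $E_\xi(v)\le\Sigma$. The convexity of $G+\pi_\xi$ gives

$$M(v-\vartheta h)\le J_\xi(v)-\vartheta Q+\vartheta^2N\|h\|_{-1}^2,$$

where

$$Q:=\langle\varphi_v-\bar\varphi,h\rangle+\Lambda(v)+\pi_\xi(v)-\pi_\xi(\bar u).$$

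We have $\pi_\xi(\bar u)\le4Nr_\ell^2$ and $N\|Ph\|^2\le\frac12\pi_\xi(v)+2Nr_\ell^2$. Hence (3.11) yields

$$Q\ge\tfrac12\Lambda(v)+\tfrac1N\|h\|_{-1}^2+\tfrac12\pi_\xi(v)-6Nr_\ell^2\ge2\vartheta\Sigma-6Nr_\ell^2.$$

Therefore,

$$M(v-\vartheta h)\le J_\xi(v)-\vartheta^2\Sigma+6N\vartheta r_\ell^2.$$

We apply Lemma 6.1 with $u=v-\vartheta h$. Its first error term is $2L\vartheta^2\|h\|^2/\nu_\ell^2$, and there are two cases.

- If $\nu_\ell^2\ge8L/\alpha$, this term is at most $\frac14\vartheta^2\alpha\|h\|^2\le\frac12\vartheta^2\Sigma$, by (3.1).
- Otherwise, $\nu_\ell^2\ge8L\,4^\ell$, and it is at most $\vartheta^2D^24^{-\ell}\le\vartheta r_\ell^2$.

The second error term satisfies $DL\varepsilon_\ell\le\vartheta r_\ell^2$. Since $J_\xi(v^+)\le M(v^+)$ and $6N+2\le7N$, we obtain (6.1). $\square$

**Lemma 6.3.** *For every $\ell\ge0$, the following holds*

$$\hat J(u^{(\ell)})-\hat J^*\le3\tau_\ell,\qquad\#\mathcal L_\ell\le\min\{2^{N\ell},\ C\,\Gamma^{N/2}\}.$$

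*Proof.* Fix a global minimizer $\bar u$. We show by induction that $\mathcal L_\ell$ contains a pair $(\xi,u_\xi)$ whose cube contains $P\bar u$ and which satisfies $E_\xi(u_\xi)\le\tau_\ell$. For $\ell=0$, this follows from $\|\bar u\|\le D$ and $J_0(u_0)\le5ND^2\le\tau_0$, which also proves the lemma at level $0$.

Let $(\xi',v)$ be such a pair at level $\ell-1$, and let $\xi$ be a child that contains $P\bar u$. Since $\|\xi-\xi'\|=r_\ell$, we have

$$E_\xi(v)\le2E_{\xi'}(v)+8Nr_\ell^2\le9\tau_\ell.$$

Applying (6.1) $24N^4$ times, with $\vartheta^2/2=1/(8N^4)$, gives

$$E_\xi(u_\xi)\le9e^{-3}\tau_\ell+28N^3r_\ell^2\le\tau_\ell.$$

By (2.7), every computed value differs from the corresponding penalized cost by at most $K\varepsilon_\ell\le\tau_\ell$. Hence

$$\hat J^*-\tau_\ell\le b\le b_\xi\le\hat J^*+2\tau_\ell.$$

So this child is retained, which completes the induction. We also obtain $\hat J(u^{(\ell)})\le b+\tau_\ell\le\hat J^*+3\tau_\ell$.

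Now let $(\xi,u_\xi)$ be any retained pair. Then $J_\xi(u_\xi)\le b+4\tau_\ell\le\hat J^*+6\tau_\ell$, so $E(u_\xi)$ and $\pi_\xi(u_\xi)$ are both at most $6\tau_\ell$. Definition 4.1 gives

$$\|\xi-P\bar u\|\le\|\xi-Pu_\xi\|+\lambda_N^{1/2}\|u_\xi-\bar u\|_{-1}\le C\sqrt\Gamma\,r_\ell.$$

The centers lie on a lattice of spacing $2r_\ell/\sqrt N$, so at most $C\Gamma^{N/2}$ cubes are retained. There are only $2^{N\ell}$ cubes of level $\ell$ altogether. $\square$

We can now prove our main result.

**Theorem 6.4.** *In the setting of Section 2, let Assumption A hold and let $N\ge N_0$. There is a constant $C$, independent of $\alpha$, $z\in Z$, and $u_0$, such that the BIP method has the following properties for all $k\ge1$.*

*(i) For every target $z\in Z$,*

$$\hat J(u_k)-\hat J^*\le C\,k^{-2/(N+1)}.$$

*(ii) If $\Gamma=\Gamma(z,\alpha)$ is finite, then*

$$\hat J(u_k)-\hat J^*\le\frac{C\,\Gamma^N}{k^2}\exp\Big(-\frac{\sqrt\alpha\,k}{C\,\Gamma^{N/2}}\Big).$$

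*Moreover, an accuracy $TOL\le1/2$ is reached with at most $C\Gamma^{N/2}\ln(1/TOL)$ inexact state and adjoint solves, in addition to the Poisson solves.*

*(iii) For each admissible $\alpha$, $\Gamma$ is finite for almost every target in $Z$ and for every target satisfying (1.2). For a random target, $\mathbb P(z\in Z,\ \Gamma>t)\le C'/t$, with $C'$ independent of $\alpha$.*

*Proof.* Let $\ell$ be the last level completed within $k$ iterations. By Lemma 6.3,

$$\hat J(u_k)-\hat J^*\le C4^{-\ell}.\tag{6.2}$$

Level $j$ takes $24N^42^N\nu_j\,\#\mathcal L_{j-1}$ iterations. Since $\alpha\le\bar\alpha$, we have $\nu_j\le C\min\{2^j,\alpha^{-1/2}\}$. Level $\ell+1$ is not yet complete, so

$$k\le C\sum_{j=1}^{\ell+1}\min\{2^j,\alpha^{-1/2}\}\,\#\mathcal L_{j-1}.\tag{6.3}$$

The bound $\#\mathcal L_j\le2^{Nj}$ gives $k\le C2^{(N+1)\ell}$, and (i) follows from (6.2).

For (ii), we use $\#\mathcal L_j\le C\Gamma^{N/2}$ together with

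$$\min\{2^j,\alpha^{-1/2}\}\le4\int_{2^{j-1}}^{2^j}\frac{dt}{1+\sqrt\alpha\,t}.$$

Then (6.3) gives

$$k\le B\int_0^{2^{\ell+1}}\frac{dt}{1+\sqrt\alpha\,t},\qquad B:=C\Gamma^{N/2}.$$

For $\alpha>0$, the inequality $e^x-1\ge xe^{x/2}$ for $x\ge0$ yields

$$2^{\ell+1}\ge\frac{e^{\sqrt\alpha\,k/B}-1}{\sqrt\alpha}\ge\frac kB\,e^{\sqrt\alpha\,k/(2B)}.$$

For $\alpha=0$, we obtain $2^{\ell+1}\ge k/B$ directly. Inserting this in (6.2) proves the estimate in (ii). Each level uses at most $C\Gamma^{N/2}$ state and adjoint solves, and at most $C\ln(1/TOL)$ levels are needed.

Part (iii) follows from Theorem 4.2 and Lemma 4.3. $\square$

**Remark 6.1.** *The exceptional null set may depend on $\alpha$, although the tail bound does not. In cases (a) and (c), $N_0$ can be traced through the proofs. In case (b), it comes from the compactness argument for (3.9) and is not explicit. The constants grow at least exponentially with $N$, and we make no claim about practical efficiency.*

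## 7. An Example without Convexity

The following example shows that (1.2) cannot be dropped from ([4], Theorem 5.8) without changing the method.

Let $\Omega=(0,\pi)^2$, $A=-\Delta$, and $\phi=\sin x_1\sin x_2$. We choose

$$f=2\phi,\qquad z=10\phi,\qquad u_a=-1.8,\qquad u_b=1,\qquad\beta=5,\qquad0\le\alpha\le\tfrac12.$$

Since $\lambda_1=2$, condition (2.1) holds with $\gamma=0.1$, and we are in case (b).

For $u=0$, the state is $\phi$ and the adjoint state is $4.5\phi$. Hence $\|\varphi_0\|_{L^\infty}=4.5<\beta$, and a soft-thresholding gradient step maps $0$ to $0$. The FIP method started at $0$ with sufficiently small tolerances therefore stays there. However, the control $u\equiv-1.8$ has the state $z$, and

$$\hat J(-1.8)=(9+1.62\alpha)\pi^2\le9.81\pi^2<10.125\pi^2=\hat J(0).$$

Both strict inequalities persist under small $L^2$ perturbations of $z$. Thus the FIP method misses the global minimum on an open set of targets. By Theorem 6.4, the BIP method with sufficiently large $N$ converges to that minimum for every bounded target in this set, and it satisfies (1.3) for almost every such target.

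## 8. Conclusion

The $\mathcal O(1/k^2)$ estimate for bilinear sparse elliptic control was extended to global minimizers of the nonconvex problem for almost every target, with the additional factor $e^{-\sqrt\alpha\,k/C}$. For nonnegative controls, and for planar problems with bounded data, the result includes $\alpha=0$ and is uniform in probability for bounded $\alpha$. In the same cases, an algebraic rate holds uniformly for all targets in a ball. The unregularized case with $u_a<0$ remains open in dimensions one and three, where the logarithmic capacity argument of Theorem 3.2 is not available.
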